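\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Mirrored Cavities: Sharp Growth Exponents at Most Wavenumbers for the Single-Layer Robin Stability Factor on Smooth Planar Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

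\begin{document}
\maketitle

\begin{abstract}
Residual--stability acceptance tests for Robin Green surrogates multiply a boundary residual by the $L^2$ norm of the inverse of $\frac12I+\Kcal'+\alpha\Scal$. We determine how fast this factor can grow at typical wavenumbers on smooth bounded planar domains. We construct a simply connected domain on which, for each $\eps>0$, it is at least $k^{2-\eps}/(1+|\alpha|)$ at \emph{every} sufficiently large wavenumber $k$ and every impedance $\alpha$. Conversely, on any smooth bounded planar domain and for fixed $\alpha\ge0$, it is at most $k^{2+\eps}$ on a set of wavenumbers of density one. The optimal exponent is therefore $2$. For star-shaped domains we show that it is $1$. The example places two mirror-image cavities on opposite sides of a flat piece of boundary, so that an interior Robin resonance and an exterior Dirichlet resonance multiply. The second resonance belongs to the representation alone: on the example, for fixed $\alpha\ge0$ and a density-one set of wavenumbers, the field-level acceptance estimate exceeds the true $L^2$ field error by a factor of at least $k^{3/2-\eps}$, for every source and every surrogate. All statements concern the continuous operator.
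\end{abstract}

\section{Introduction}

\subsection{Motivation}
SL-GreenNet \cite{Yang} represents the regular part of an interior Robin--Helmholtz Green's function by a single-layer potential. A computed density is accepted when its relative residual, multiplied by a discrete version of the stability factor
\[
\norm{\Acal_{k,\alpha}^{-1}}_{L^2\to L^2},\qquad \Acal_{k,\alpha}=\tfrac12I+\Kcal'+\alpha\Scal,
\]
is below a tolerance. No smaller constant bounds the density error by the residual norm for all densities, so the growth of this factor limits the range of the test.

The learned results of \cite{Yang} are at low frequency. Its scan of $k\in[180,190]$ finds median stability factors of $226$ on the disk and $472$ on an asymmetric domain, and a much better value, $33$, on the disk at $k=185$. Two questions arise for any extension to high frequency and general geometry. How large is the factor at a typical wavenumber? Can it always be made moderate by moving $k$ or $\alpha$ away from the Robin spectrum?

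\subsection{Stability factors: from one resonator to two}
Wavenumber-explicit theory for $\Acal_{k,\alpha}$ has concentrated on $\alpha=-\ii\beta$, where it is the combined-field operator for sound-soft scattering. For $\beta=k$ its inverse is bounded when the obstacle is star-shaped with respect to a ball or is nontrapping \cite{CM,BSW}. With an elliptical cavity the inverse grows exponentially along a sequence of wavenumbers \cite{BCGLL}. Lafontaine, Spence and Wunsch \cite{LSW} proved that growth is polynomial outside a set of arbitrarily small measure, and Chandler-Wilde and Sadeghi lowered the exponent (see \cite[Remark 2.13]{CS}). It is also observed in \cite[Lemma 3.9]{LSW} that well-distributed quasimode frequencies would give a lower bound for the exterior resolvent at all wavenumbers.

In that setting the interior problem absorbs energy, and only the exterior can resonate. For real $\alpha$ both sides can. We show that the two amplifications can multiply at all large wavenumbers. There are three contributions, all for smooth bounded planar domains.
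\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item \textbf{A domain with no favorable wavenumber.} On one simply connected domain, $\norm{\Acal_{k,\alpha}^{-1}}\ge k^{2-\eps}/(1+|\alpha|)$ for all $k\ge k_\eps$ and all $\alpha\in\CC$ (Theorem~\ref{thm:lower}).
\item \textbf{Optimality.} For fixed $\alpha\ge0$, no domain has a larger exponent on a set of wavenumbers of positive density. For star-shaped domains the exponent drops to $1$, and a convex domain attains it (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
\item \textbf{A loss that training cannot remove.} On the first domain, for fixed $\alpha\ge0$ and a density-one set of wavenumbers, the continuous field estimate of \cite{Yang} exceeds the $L^2$ field error of every surrogate by a factor of at least $k^{3/2-\eps}$ (Corollary~\ref{cor:accept}).
\end{enumerate}

\noindent\textbf{Quantitative positioning.} Table~\ref{tab:pos} compares these bounds with the closest earlier ones. The rows concern different sets of wavenumbers; Remark~\ref{rem:sets} relates them.

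\begin{table}[ht]
\centering\footnotesize
\caption{Bounds on $\norm{\Acal_{k,\alpha}^{-1}}$ for smooth planar domains. In the last four rows $\alpha\ge0$ is fixed.}
\label{tab:pos}\vspace{0.2cm}
\begin{tabular}{@{}lllll@{}}
\toprule
Work & $\alpha$ & Geometry & Wavenumbers & Bound\\
\midrule
\cite{BSW} & $-\ii k$ & nontrapping & all large & $\lesssim1$\\
\cite{BCGLL} & $-\ii k$ & elliptical cavity & a sequence & exponential growth\\
\cite{LSW,CS} & $-\ii k$ & any obstacle & off a set of small measure & polynomial upper bound\\
\cite{Yang} & $>0$ & disk & nonresonant & modal formula, no rate in $k$\\
\midrule
Theorem~\ref{thm:lower} & real & mirrored cavities & all large & $\gtrsim k^{2-\eps}$\\
Theorem~\ref{thm:upper} & real & any & density one & $\lesssim k^{2+\eps}$\\
Theorem~\ref{thm:lower} & real & a convex domain & all large & $\gtrsim k^{1-\eps}$\\
Theorem~\ref{thm:upper} & real & star-shaped & density one & $\lesssim k^{1+\eps}$\\
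\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}
Notation is fixed in \S\ref{sec:problem}. The examples are built in \S\ref{sec:method} and the upper bounds are proved in \S\ref{sec:upper}. We apply both to the acceptance test in \S\ref{sec:accept}, and record sources and limitations in \S\ref{sec:discussion}. Two auxiliary lemmas are proved in the appendices.

\section{Problem statement}\label{sec:problem}

Let $\Omega\subset\RR^2$ be a bounded domain with $C^\infty$ boundary $\Gamma$ and outward normal $n$. The set $\Omega^+=\RR^2\setminus\overline\Omega$ may have bounded components. We write $\norm{\cdot}_\Gamma$ for the $L^2(\Gamma)$ norm and $\Bcal=\partial_n+\alpha$. A \emph{solution} is a solution of $(\Delta+k^2)u=0$, and \emph{outgoing} refers to the Sommerfeld condition. Let
\[
\Phi_k(x,z)=\tfrac{\ii}{4}H_0^{(1)}(k|x-z|),\qquad \Scal\sigma(x)=\int_\Gamma\Phi_k(x,z)\sigma(z)\dd s(z).
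\]
The potential $\Scal\sigma$ is outgoing and has equal traces on the two sides of $\Gamma$. Its interior and exterior normal derivatives are $(\pm\frac12I+\Kcal')\sigma$ \cite{McLean}. Thus $\Acal\sigma=\Acal_{k,\alpha}\sigma$ is the interior Robin trace of $\Scal\sigma$. We set $\norm{\Acal^{-1}}=\infty$ if $\Acal$ is not invertible on $L^2(\Gamma)$. A set $\mathcal G$ of wavenumbers has \emph{density one} if $|\mathcal G\cap[1,X]|/X\to1$ as $X\to\infty$.

Let $\Ncal_\alpha:\Bcal u\mapsto u|_\Gamma$ be the Robin-to-Dirichlet map for solutions in $\Omega$. Let $\Lambda:v|_\Gamma\mapsto\partial_nv$ be the Dirichlet-to-Neumann map for outgoing solutions in $\Omega^+$. The following identity is classical \cite[Theorem 2.33]{CGLS}.

\begin{proposition}[factorization]\label{prop:factor}
If both boundary-value problems are uniquely solvable at $k$, then $\Acal$ is invertible and, for smooth $g$,
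\begin{equation}\label{eq:factor}
\Acal^{-1}g=g-(\Lambda+\alpha)\Ncal_\alpha g .
\end{equation}
\end{proposition}
\begin{proof}
Let $u$ be the solution with $\Bcal u=g$, and $v$ the outgoing solution with $v=u$ on $\Gamma$. In the sum of their Green representations the double layers cancel. Hence $u=\Scal\sigma$ in $\Omega$ with $\sigma=\partial_nu-\partial_nv$, which is the right side of \eqref{eq:factor}. So $\Acal$ has dense range. Since $\Acal-\frac12I$ is compact, $\Acal$ is invertible.
\end{proof}

\begin{remark}[the mechanism in one dimension]
Consider a wall at $y=0$, an interior interval $(-1,0)$ with a Neumann end, and an exterior interval $(0,1)$ with a Dirichlet end. At the wall $\Ncal_0=-k^{-1}\cot k$ and $\Lambda=-k\cot k$, so the product has double poles. In the plane we shall arrange a similar coincidence, approximately, within $k^{-1+\eps}$ of every large wavenumber.
\end{remark}

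\section{Method: two-sided testing with mirrored cavities}\label{sec:method}

\subsection{Testing with an interior and an exterior wave}

The next inequality lets us build the two resonant waves separately. It needs no estimate for either solution operator.

\begin{lemma}[two-sided test]\label{lem:test}
Suppose that $\Acal$ is invertible. Let $u\in H^2(\Omega)$ be a solution and let $v\in H^2_{\mathrm{loc}}(\overline{\Omega^+})$ be an outgoing solution. Then $u=\Scal\Acal^{-1}\Bcal u$ in $\Omega$, and
\begin{equation}\label{eq:test}
|W(u,v)|\le\norm{\Acal^{-1}}\,\norm{\Bcal u}_\Gamma\,\norm{v}_\Gamma,
\qquad W(u,v):=\int_\Gamma(u\,\partial_nv-v\,\partial_nu).
\end{equation}
\end{lemma}
\begin{proof}
Put $\sigma=\Acal^{-1}\Bcal u$ and $w=\Scal\sigma$. The solution $u-w$ has zero Robin data. By Green's representation its trace is annihilated by $\frac12I+\Kcal+\alpha\Scal$, where $\Kcal$ is the double-layer operator. This is the transpose of $\Acal$, so it is injective. Both Cauchy data of $u-w$ therefore vanish, and $u=w$ in $\Omega$.

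The exterior Cauchy data of $w$ are then $(u,\partial_nu-\sigma)$. Green's second identity for the two outgoing solutions $w$ and $v$ gives
\[
0=\int_\Gamma\big(u\,\partial_nv-v(\partial_nu-\sigma)\big)=W(u,v)+\int_\Gamma v\sigma .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{A mirror whose ray map is a rotation to infinite order}

Write points of the plane as $(s,y)$. The wall is $y=0$ and the mirror is $y=m(s)$, where $m$ is even and $m(0)=1$.

Call a germ $\chi:(s_0,\xi)\mapsto(s,\tau)$ of a smooth map with Jacobian $1$ \emph{admissible} if $\chi(0)=0$ and $\partial s/\partial s_0>0$ at $0$. It has a unique generating function $\phi=\phi_\chi(s,\xi)$ near $0$ with
\[
\phi(0,0)=0,\qquad \chi(\partial_\xi\phi,\xi)=(s,\partial_s\phi),
\]
and $\partial_s\partial_\xi\phi=(\partial s/\partial s_0)^{-1}>0$. Let $\chi_\pm$ be generated by
\begin{equation}\label{eq:phases}
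\phi_\pm(s,\xi)=s\xi\pm\big(m(s)\nu(\xi)-1\big),\qquad \nu(\xi)=\sqrt{1-\xi^2}.
\end{equation}
The line through $(s_0,0)$ with direction $(\xi,\pm\nu)$ meets the mirror above $s$, so $\chi_-^{-1}\chi_+$ describes one round trip of a ray. Fix
\[
\mu=2\pi(\sqrt5-2)\in(0,\tfrac\pi2),\qquad R=\begin{pmatrix}\cos\mu&\sin\mu\\-\sin\mu&\cos\mu\end{pmatrix}.
\]

\begin{lemma}[Treschev's mirror]\label{lem:mirror}
There are a smooth even function $m$, with $m(0)=1$ and $m''(0)<0$, and an admissible $\Psi$, such that $\chi_+\Psi-\chi_-\Psi R$ vanishes to infinite order at $0$. The maps $\Psi^{-1}$, $R$, $\chi_\pm$, $\chi_\pm\Psi$ and $\chi_-\Psi R$ are admissible.
\end{lemma}

This is Treschev's formal linearization \cite{Treschev} (see also \cite[Theorem 1.1]{WZ}) combined with Borel's lemma. Appendix~\ref{app:mirror} proves it in our coordinates. Convergence of the series is not needed.

\subsection{Beams that close up after one round trip}

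Put $\hbar=1/k$ and $\hat f(\xi)=(2\pi\hbar)^{-1/2}\int e^{-\ii s\xi/\hbar}f(s)\dd s$. Fix $0<\delta<\frac12$ and set
\[
\rho=\hbar^\delta,\qquad J=\lfloor\rho^2/\hbar\rfloor=\lfloor k^{1-2\delta}\rfloor .
\]
In this section $k$ is large, and constants may depend on $\delta$ but not on $k$ or $\alpha$. \emph{Negligible} means $O(k^{-N})$ for every $N$. A family $f=f_k$, bounded in $L^2(\RR)$, is \emph{concentrated} if, for some $C$, the $L^2$ norms of $f$ and $\hat f$ outside $[-C\rho,C\rho]$ are negligible.

For admissible $\chi$ with generating function $\phi$, and $a(s,\tau)$ smooth near $0$, define
\[
Q_\chi[a]f(s)=(2\pi\hbar)^{-1/2}\int e^{\ii\phi(s,\xi)/\hbar}\,a(s,\partial_s\phi)\,(\partial_s\partial_\xi\phi)^{1/2}\,Z(s,\xi)\,\hat f(\xi)\dd\xi .
\]
Here $Z$ is a smooth cutoff, independent of $k$, with small support and equal to $1$ near $0$. We abbreviate $Q_\chi=Q_\chi[1]$. The following standard rules are verified in Appendix~\ref{app:calculus}.

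\begin{lemma}[calculus]\label{lem:calculus}
Each $Q_\chi[a]$ is bounded on $L^2(\RR)$ uniformly in $k$. For concentrated $f$ the following hold, with errors in $L^2$.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item $Q_\chi[a]f$ is concentrated, and a change of $Z$ changes it negligibly.
\item If $\chi-\chi'$ vanishes to infinite order at $0$, then $Q_\chi[a]f-Q_{\chi'}[a]f$ is negligible.
\item If $\chi_1$, $\chi_2$ and $\chi_1\chi_2$ are admissible, then $Q_{\chi_1}[a]Q_{\chi_2}f=Q_{\chi_1\chi_2}[a]f+O(\hbar)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[a closing beam at every wavenumber]\label{lem:close}
There is a concentrated family $f$, defined for all large $k$, with $\norm f\ge c>0$ and such that for each fixed $a$
\begin{equation}\label{eq:close}
\big\|e^{\ii k}Q_{\chi_+}[a]f-e^{-\ii k}Q_{\chi_-}[a]f\big\|\le C_a/J .
\end{equation}
\end{lemma}
\begin{proof}
Let $e_j$ be the $j$th normalized Hermite eigenfunction of $-\hbar^2\partial_s^2+s^2$. The recurrence
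\[
se_j=\sqrt{\hbar/2}\,\big(\sqrt{j+1}\,e_{j+1}+\sqrt j\,e_{j-1}\big)
\]
gives $\norm{s^Je_j}\le(4\hbar J)^{J/2}\le(2\rho)^J$ for $0\le j\le J$. So the norm of $e_j$ outside $[-4\rho,4\rho]$ is at most $2^{-J}$. The same holds for $\hat e_j=(-\ii)^je_j$, and $e_j$ is concentrated uniformly in $j\le J$.

The generating function of $R$ is $s\xi/\cos\mu-\frac12(s^2+\xi^2)\tan\mu$. By Mehler's formula, $Q_R$ without its cutoff is the harmonic-oscillator propagator at time $\mu$. Hence $Q_Re_j=e^{-\ii\mu(j+1/2)}e_j$ up to a negligible error.

Next we choose $j$. All partial quotients of $\vartheta=\sqrt5-2$ equal $4$, so $\vartheta$ has a convergent $p/q$ with $J/5<q\le J$. For $0\le j<q$ we have $|j\vartheta-jp/q|\le1/q$, and $jp/q$ runs through all multiples of $1/q$ modulo $1$. Every point of $\RR/\mathbb Z$ is thus within $10/J$ of some such $j\vartheta$. We can therefore choose $j=j(k)\le J$ with
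\begin{equation}\label{eq:quant}
\big|e^{2\ii k-\ii\mu(j+1/2)}-1\big|\le20\pi/J .
\end{equation}

Put $f=Q_\Psi e_j$. By Lemma~\ref{lem:calculus}, $f$ is concentrated and $Q_{\Psi^{-1}}f=e_j+O(\hbar)$, which gives $\norm f\ge c$. Writing $\equiv$ for equality up to $O(\hbar)$, Lemmas~\ref{lem:mirror} and~\ref{lem:calculus} give
\[
Q_{\chi_+}[a]f\equiv Q_{\chi_+\Psi}[a]e_j\equiv Q_{\chi_-\Psi R}[a]e_j
\equiv Q_{\chi_-\Psi}[a]Q_Re_j\equiv e^{-\ii\mu(j+1/2)}Q_{\chi_-}[a]f .
\]
Now use \eqref{eq:quant} and $\hbar\le1/J$.
\end{proof}

\subsection{The domains and the lower bound}

Choose $s_*>0$ so small that $\frac12\le m\le1$ and $m''<0$ on $[-2s_*,2s_*]$. Let $U=(-s_*,s_*)\times(-2,2)$, and define the two cavities
\[
V_-=\{(s,y)\in U:\ -m(s)<y<0\},\qquad V_+=\{(s,y)\in U:\ 0<y<m(s)\}.
\]
Let $\Omega_*$ be any smooth bounded domain with
\begin{equation}\label{eq:domain}
\Omega_*\cap U=V_-\cup\{(s,y)\in U:\ y>m(s)\}.
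\end{equation}
Joining the two pieces on one side of $U$ gives a simply connected, C-shaped domain. The cavity $V_-$ lies in its lower arm, and the mirror image $V_+$ lies in the gap between the arms. Let $\Omega_0$ be a smooth bounded convex domain with $\Omega_0\cap U=V_-$. One is obtained by rounding the corners of $\{|s|<2s_*,\ -m(s)<y<0\}$.

\begin{theorem}[lower bounds at every large wavenumber]\label{thm:lower}
For every $\eps>0$ there is $k_\eps$ such that, for all $k\ge k_\eps$ and all $\alpha\in\CC$,
\[
\norm{\Acal_{k,\alpha}^{-1}}\ge\frac{k^{2-\eps}}{1+|\alpha|}\quad\text{on }\Omega_*,
\qquad
\norm{\Acal_{k,\alpha}^{-1}}\ge\frac{k^{1-\eps}}{1+|\alpha|}\quad\text{on }\Omega_0 .
\]
\end{theorem}
\begin{proof}
We may assume that $\eps<1$ and that $\Acal$ is invertible. Take $\delta=\eps/5$ and $f$ from Lemma~\ref{lem:close}. Fix a real $\zeta\in C_c^\infty(-s_*,s_*)$, with small support and equal to $1$ near $0$, and use $Z=\zeta(s)\zeta(\xi)$.

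\textbf{Step 1: two exact beams.} The functions
\[
w_\pm(s,y)=(2\pi\hbar)^{-1/2}\int e^{\ii(s\xi\pm y\nu)/\hbar}\,\nu^{-1/2}\zeta(\xi)\hat f(\xi)\dd\xi
\]
are solutions in $\RR^2$, and $w_+(s,-y)=w_-(s,y)$.

They and their gradients are uniformly negligible on compact sets disjoint from the axis $s=0$. To see this, truncate $f(s_0)$ to $|s_0|\le C\rho$ and insert a smooth cutoff to $|\xi|\le2C\rho$. Both changes are negligible. The full phase then has $\xi$-derivative $s-s_0\mp y\xi/\nu=s+O(\rho)$, and each integration by parts gains a factor $O(\hbar/\rho)$.

Put $\varrho(s,\tau)=(1+m'(s)^2-\tau^2)^{1/2}$. From \eqref{eq:phases},
\[
\partial_s\phi_\pm=\xi\pm m'\nu,\qquad
\varrho(s,\partial_s\phi_\pm)=\nu\mp m'\xi=\nu\,\partial_s\partial_\xi\phi_\pm .
\]
On the mirror $y=m(s)$ we therefore have the exact identities
\begin{equation}\label{eq:traces}
\begin{aligned}
\zeta(s)\,w_\pm&=e^{\pm\ii k}Q_{\chi_\pm}[\varrho^{-1/2}]f,\\
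\zeta(s)\,(\partial_y-m'\partial_s)w_\pm&=\pm\ii k\,e^{\pm\ii k}Q_{\chi_\pm}[\varrho^{1/2}]f .
\end{aligned}
\end{equation}

\textbf{Step 2: an even and an odd wave.} On $\Omega_*$ define
\[
u=\zeta(s)(w_++w_-)\ \text{ in }V_-,\qquad
v=\zeta(s)\,\overline{(w_+-w_-)}\ \text{ in }V_+,
\]
and extend them by zero to $\Omega_*$ and $\Omega_*^+$ respectively. By Step 1, $(\Delta+k^2)u$ and $(\Delta+k^2)v$ are uniformly negligible. The Cauchy data are supported on three arcs.

\emph{On the upper mirror} $y=m(s)$, the data of $u$ vanish. The first line of \eqref{eq:traces} and \eqref{eq:close} give $v=O(1/J)$ in $L^2$.

\emph{On the lower mirror} $y=-m(s)$, the data of $v$ vanish. Since $w_++w_-$ is even in $y$, the data of $u$ can be read from \eqref{eq:traces}. The first line gives $u=O(1)$ in $L^2$. The second line and \eqref{eq:close} give $\partial_nu=O(k/J)$ in $L^2$, the term containing $\zeta'$ being negligible.

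\emph{On the wall} $y=0$ we have $\partial_n=\partial_y$, and
\[
u=2\zeta f_0,\qquad\partial_nu=0,\qquad v=0,\qquad\partial_nv=-2\ii k\,\zeta\overline{f_1},
\]
where $\hat f_0=\nu^{-1/2}\zeta\hat f$ and $\hat f_1=\nu^{1/2}\zeta\hat f$. Since $f$ is concentrated, both $\zeta f_0$ and $\zeta f_1$ equal $f+o(1)$ in $L^2$.

Only the wall contributes to $W(u,v)$, which equals $-4\ii k(\norm f^2+o(1))$. Altogether,
\begin{equation}\label{eq:three}
|W(u,v)|\ge ck,\qquad\norm{\Bcal u}_\Gamma\le C\Big(\frac kJ+|\alpha|\Big),\qquad\norm v_\Gamma\le\frac CJ .
\end{equation}

\textbf{Step 3: exact solutions.} Add to $u$ the volume potential $\int_{\Omega_*}\Phi_k(\cdot,z)(\Delta+k^2)u(z)\dd z$, and add to $v$ the corresponding potential over $\Omega_*^+$. The results are a solution and an outgoing solution, both locally $H^2$ up to $\Gamma$. On bounded sets $\Phi_k$ and $\nabla\Phi_k$ have $L^1$ norm $O(k)$. Hence the Cauchy data change negligibly and \eqref{eq:three} persists. Lemma~\ref{lem:test} and $J\le k$ give
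\[
\norm{\Acal^{-1}}\ge\frac{c\,kJ}{k/J+|\alpha|}\ge\frac{c\,J^2}{1+|\alpha|}.
\]
Since $J^2\sim k^{2-4\eps/5}$, the first claim follows.

\textbf{Step 4: the convex domain.} Define and correct $u$ in the same way on $\Omega_0$. Let $\varphi=\zeta\bar f$ on the wall and $\varphi=0$ on the rest of $\Gamma$. With $\sigma=\Acal^{-1}\Bcal u$, Lemma~\ref{lem:test} and the symmetry of $\Scal$ give
\begin{equation}\label{eq:convex}
2\norm f^2+o(1)=\int_\Gamma u\varphi=\int_\Gamma\sigma\,\Scal\varphi .
\end{equation}
The plane-wave expansion of $\Phi_k$, with $\nu=\ii\sqrt{\xi^2-1}$ for $|\xi|>1$, yields
\[
\Scal\varphi(s,y)=\frac{\ii}{2k}(2\pi\hbar)^{-1/2}\int e^{\ii(s\xi+|y|\nu)/\hbar}\,\nu^{-1}\hat\varphi(\xi)\dd\xi .
\]
The function $(1-\zeta)\hat\varphi$ is negligible in $L^2$ and is $O(k^{1/2})$ in $L^\infty$, so it is negligible in $L^3$. Since $\nu^{-1}\in L^{3/2}(\RR)$, we may insert $\zeta(\xi)$ in the integral.

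What remains is $\ii/(2k)$ times a beam of the kind in Step 1. This beam is negligible away from the axis, and it is $O(1)$ in $L^2$ on the wall and on the mirror. The axis meets $\Gamma$ nowhere else, so $\norm{\Scal\varphi}_\Gamma\le C/k$. Now \eqref{eq:convex} gives $c\le\norm{\Acal^{-1}}(1/J+|\alpha|/k)$, which proves the second claim.
\end{proof}

\begin{remark}[locality]
The proof for $\Omega_*$ uses only \eqref{eq:domain}. The cavity $V_+$ may open to infinity or lie in a hole. After rescaling, the configuration fits in an arbitrarily small disc, so any smooth domain can be altered near one boundary point to have growth $k^{2-\eps}$.
\end{remark}

\section{Matching upper bounds at most wavenumbers}\label{sec:upper}

We now return to a general $\Omega$ and fix $\alpha\ge0$. Constants depend only on $\Omega$ and $\alpha$. Put $\norm\psi_{1,k}=\norm{\nabla_\Gamma\psi}_\Gamma+k\norm\psi_\Gamma$.

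We use two results of Baskin, Spence and Wunsch, valid for $k\ge1$. Every $H^1$ solution in $\Omega$ with $\partial_nu\in L^2(\Gamma)$ satisfies \cite[Theorem 1.8, Corollary 1.9]{BSW}
\begin{equation}\label{eq:bsw1}
k\norm u_{L^2(\Omega)}+\norm u_{1,k}\le C\norm{\partial_nu-\ii ku}_\Gamma .
\end{equation}
If $\Omega$ is star-shaped, or if $\Omega^+$ is connected and nontrapping, then \cite[Theorem 1.4]{BSW}
\begin{equation}\label{eq:bsw2}
\norm{\Lambda\psi}_\Gamma\le C\norm\psi_{1,k}.
\end{equation}

\subsection{The two boundary maps}

The first lemma is a known weak-type estimate; see \cite[\S3]{AENSS}.

\begin{lemma}[weak type]\label{lem:weak}
Let $H$ be self-adjoint and let $X,Y$ be Hilbert--Schmidt. For all $\gamma,b>0$, with an absolute constant $C$,
\[
\big|\{\lambda\in\RR:\ \norm{X(H-\lambda-\ii\gamma)^{-1}Y}_\HS>b\}\big|\le C\norm X_\HS\norm Y_\HS/b .
\]
\end{lemma}
\begin{proof}
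Let $P_\lambda=\gamma((H-\lambda)^2+\gamma^2)^{-1}$ and $F(\lambda)=XP_\lambda Y$. Since $\int P_\lambda\dd\lambda=\pi I$,
\[
\int\norm F_\HS\dd\lambda\le\int\norm{XP_\lambda^{1/2}}_\HS\norm{P_\lambda^{1/2}Y}_\HS\dd\lambda\le\pi\norm X_\HS\norm Y_\HS .
\]
By the spectral theorem, $X(H-\lambda-\ii\gamma)^{-1}Y$ equals $\ii F$ minus the Hilbert transform of $F$. That transform is of weak type $(1,1)$ on functions with values in a Hilbert space \cite[Chapter II, \S5]{SteinSI}.
\end{proof}

\begin{lemma}[typical size of the boundary maps]\label{lem:maps}
For $K,t\ge1$ there is $E\subset[K,2K]$ with $|E|\le CK/t$ such that, for $k\in[K,2K]\setminus E$, both boundary-value problems are uniquely solvable and
\begin{equation}\label{eq:maps}
\norm{\Ncal_\alpha g}_\Gamma\le Ct\norm g_\Gamma,\qquad\norm{\Lambda g}_\Gamma\le Ctk\norm g_{1,k}.
\end{equation}
\end{lemma}
\begin{proof}
We treat two cases together. For $p=0$, let $H$ be the Robin Laplacian in $\Omega$ and $\Tcal w=w|_\Gamma$. For $p=1$, let $H$ be the Dirichlet Laplacian in $\Omega^+$ and $\Tcal w=\partial_nw$. In both cases $H\ge0$. Let $\Pi$ be its spectral projection onto $[0,9K^2]$. We claim that
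\begin{equation}\label{eq:elliptic}
\norm{\Tcal(H+K^2)^{-1}}\le CK^{p-3/2},\qquad\norm{\Tcal\Pi}_\HS\le CK^{p+1}.
\end{equation}
Elliptic regularity gives $\norm w_{H^l}\le CK^{l-2}\norm{(H+K^2)w}$ for $l=0,1,2$. The first bound follows by applying $\norm w_\Gamma^2\le C\norm w\norm w_{H^1}$ to $w$ or $\nabla w$. For $w$ in the range of $\Pi$ we have $\norm w_{H^4}\le CK^4\norm w$, and the Gagliardo--Nirenberg inequality gives $\norm{\nabla^pw}_\infty\le CK^{p+1}\norm w$. So at each point of $\Gamma$ the kernel of $\Tcal\Pi$ has $L^2$ norm at most $CK^{p+1}$. This proves the second bound.

For smooth $g$ and $z\notin[0,\infty)$, let $w_z\in H^1$ solve $(\Delta+z)w_z=0$ with Robin data $g$ if $p=0$, and with Dirichlet data $g$ if $p=1$. Put $M(z)g=\Tcal w_z$. Green's identity shows that $w_{-K^2}=Lg$, where $L=(\Tcal(H+K^2)^{-1})^*$. Hence $w_z=Lg+(z+K^2)(H-z)^{-1}Lg$, and
\begin{equation}\label{eq:krein}
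M(z)-M(-K^2)=(z+K^2)\,\Tcal(H-z)^{-1}L .
\end{equation}
By \eqref{eq:elliptic}, $\norm L\le CK^{p-3/2}$ and $\norm{\Pi L}_\HS\le CK^{p-1}$.

Take $z=\lambda+\ii/l$ with $\lambda\in[K^2,4K^2]$ and $l\in\mathbb N$, and split \eqref{eq:krein} using $\Pi$. Since $\norm{(H+K^2)(H-z)^{-1}(I-\Pi)}\le2$, the part containing $I-\Pi$ has norm at most $CK^{2p-1}$. To the other part apply Lemma~\ref{lem:weak} with $X=\Tcal\Pi$, $Y=\Pi L$ and $b=tK^{2p-2}$. We obtain
\begin{equation}\label{eq:diff}
\norm{M(z)g-M(-K^2)g}_\Gamma\le CtK^{2p}\norm g_\Gamma
\end{equation}
for all $g$, provided $\lambda$ lies outside a set $F_l$ of measure at most $CK^2/t$.

By Fatou's lemma, $F=\liminf_lF_l$ obeys the same measure bound. Enlarge $F$ by the countably many eigenvalues of $H$. For $\lambda\notin F$, \eqref{eq:diff} holds for infinitely many $l$. It passes to $z=\lambda$ by continuity in bounded components, and by the limiting absorption principle in the unbounded one. The limit $M(k^2)$ is $\Ncal_\alpha$ or $\Lambda$. Let $E$ consist of those $k$ with $k^2\in F$ in either case. Then $|E|\le CK/t$.

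It remains to bound $M(-K^2)$. Put $w=Lg$ and $\mathcal E=\norm{\nabla w}^2+K^2\norm w^2$. Green's first identity gives $\mathcal E\le\norm g_\Gamma\norm{\Tcal w}_\Gamma$. For $p=0$, the trace inequality $\norm w_\Gamma^2\le C\mathcal E/K$ then yields $\norm{\Tcal w}_\Gamma\le C\norm g_\Gamma/K$. For $p=1$, the Rellich identity with a compactly supported vector field equal to $n$ on $\Gamma$ gives $\norm{\partial_nw}_\Gamma^2\le C(\norm g_{1,K}^2+\mathcal E)$. Hence $\norm{\Tcal w}_\Gamma\le C\norm g_{1,K}$. Together with \eqref{eq:diff}, and by density of smooth data, these bounds prove \eqref{eq:maps}.
\end{proof}

\subsection{The stability factor}

\begin{theorem}[upper bounds off a small set]\label{thm:upper}
Let $\Omega\subset\RR^2$ be a smooth bounded domain and let $\alpha\ge0$. There is $C=C(\Omega,\alpha)$ with the following property. For all $K,t\ge1$ there is a set $E$ with $|E|\le CK/t$ such that, for $k\in[K,2K]\setminus E$:
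\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item \textbf{field stability.} $\norm u_{L^2(\Omega)}\le Ct\norm{\Bcal u}_\Gamma$ for every $H^1$ solution with $\Bcal u\in L^2(\Gamma)$;
\item \textbf{general geometry.} $\norm{\Acal_{k,\alpha}^{-1}}\le Ct^2k^2$;
\item \textbf{no exterior trapping.} $\norm{\Acal_{k,\alpha}^{-1}}\le Ctk$ if $\Omega$ is star-shaped, or if $\Omega^+$ is connected and nontrapping;
\item \textbf{absorbing walls.} $\norm{\Acal_{k,-\ii\beta}^{-1}}\le Ctk^2/\beta$ for all $1\le\beta\le k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $E$ from Lemma~\ref{lem:maps} and let $\Bcal u=g$. Since $\partial_nu-\ii ku=g-(\alpha+\ii k)u$ on $\Gamma$, \eqref{eq:bsw1} and \eqref{eq:maps} give
\[
k\norm u_{L^2(\Omega)}+\norm{\Ncal_\alpha g}_{1,k}\le Ctk\norm g_\Gamma .
\]
This contains (i). Insert it in \eqref{eq:factor}, bounding $\Lambda$ by \eqref{eq:maps} for (ii) and by \eqref{eq:bsw2} for (iii).

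For (iv), let $\partial_nu-\ii\beta u=g$. The imaginary part of Green's first identity gives $\beta\norm u_\Gamma\le\norm g_\Gamma$, so this problem is uniquely solvable. By \eqref{eq:bsw1}, $\norm u_{1,k}\le C(k/\beta)\norm g_\Gamma$. Apply \eqref{eq:factor} and \eqref{eq:maps} again.
\end{proof}

\begin{remark}[sharpness and exceptional sets]\label{rem:sets}
Take $t=K^{\eps/4}$ on each dyadic interval. On a set of density one, the bounds in (ii), (iii) and (iv) are then at most $k^{2+\eps}$, $k^{1+\eps}$ and $k^{2+\eps}/\beta$. Theorem~\ref{thm:lower} shows that all three are optimal up to factors $k^{O(\eps)}$, the last uniformly in $\beta$.

If the exceptional set must have arbitrarily small total measure, as in \cite{LSW,CS}, take $t$ to be a large multiple of $K^{1+\eps/2}$. Then (ii) gives $O(k^{4+\eps})$. We do not claim that this exponent is sharp.
\end{remark}

\section{Consequences for the acceptance estimate}\label{sec:accept}

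For a source $x_0\in\Omega$ put $g_{x_0}=-\Bcal\Phi_k(\cdot,x_0)$. The Green's function is $G=\Phi_k(\cdot,x_0)+\Scal\Acal^{-1}g_{x_0}$. A surrogate density $\sigma_\theta\in L^2(\Gamma)$ has field $G_\theta=\Phi_k(\cdot,x_0)+\Scal\sigma_\theta$ and residual $r_\theta=\Acal\sigma_\theta-g_{x_0}$. The continuous field estimate of \cite[Lemma 1]{Yang} is
\[
\eta_{\mathrm{field}}(x)=\norm{\Phi_k(x,\cdot)}_\Gamma\,\norm{\Acal^{-1}}\,\norm{r_\theta}_\Gamma .
\]

\begin{corollary}[conservatism for every surrogate]\label{cor:accept}
Let $\Omega=\Omega_*$ and fix $\alpha\ge0$ and $\eps>0$. For all $k$ in a set of density one:
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item the distance from $k^2$ to the Robin spectrum is at least $k^{-\eps}$;
\item $k^{2-\eps}\le\norm{\Acal^{-1}}\le k^{2+\eps}$;
\item for every source $x_0$ and every $\sigma_\theta\in L^2(\Gamma)$,
\[
\inf_{x\in\Omega}\eta_{\mathrm{field}}(x)\ge k^{3/2-\eps}\,\norm{G_\theta-G}_{L^2(\Omega)} .
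\]
\end{enumerate}
\end{corollary}
\begin{proof}
By Weyl's law there are $O(K^2)$ Robin eigenvalues below $5K^2$. So (i) fails on a subset of $[K,2K]$ of measure $O(K^{1-\eps})$. On each dyadic interval remove this subset and the set $E$ of Theorem~\ref{thm:upper} with $t=K^{\eps/4}$. Discard also a bounded initial interval. What remains has density one, and there (ii) follows from the two theorems.

The error $G_\theta-G$ is a solution with Robin data $r_\theta$. By Theorem~\ref{thm:upper}(i), its norm is at most $Ck^{\eps/4}\norm{r_\theta}_\Gamma$. The function $|H_0^{(1)}(r)|$ is decreasing and asymptotic to $\sqrt{2/(\pi r)}$, so $|\Phi_k|\ge ck^{-1/2}$ on $\Omega\times\Gamma$. Theorem~\ref{thm:lower}, used with $\eps/4$, gives $\eta_{\mathrm{field}}(x)\ge ck^{3/2-\eps/4}\norm{r_\theta}_\Gamma$. This proves (iii).
\end{proof}

On $\Omega_*$, a density test with tolerance $T$ and the exact stability factor thus requires a relative residual of at most $(1+|\alpha|)Tk^{-2+\eps}$ at every large $k$. Screening by the Robin spectrum does not help. The law $\norm{\Acal^{-1}}\le C/\mathrm{dist}(k^2,\text{Robin spectrum})$ is invoked in \cite{Yang} on a bounded range of wavenumbers. By (i) and (ii), any high-frequency version of it needs $C\ge k^{2-2\eps}$ at most wavenumbers on $\Omega_*$.

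The dual-weighted estimate of \cite{Yang} avoids the exterior factor. Its adjoint density is $z_\psi=(\Scal\Acal^{-1})^*\psi$, and Theorem~\ref{thm:upper}(i) gives $\norm{z_\psi}_\Gamma\le Ct\norm\psi_{L^2(\Omega)}$ for $k\in[K,2K]\setminus E$.

\section{Discussion}\label{sec:discussion}

\subsection{Relation to existing work}
Exterior quasimodes were used to bound integral-operator inverses from below in \cite{BCGLL}, and the effect of exterior resonances on an interior integral equation is studied in \cite{ZB}. The idea that evenly spread quasimode frequencies give a bound at all wavenumbers appears, conditionally, in \cite{LSW}. Hermite beams in stable resonators are classical \cite{BB}. Lemma~\ref{lem:close} uses the leading order of a quantum normal form \cite{IS}, and the mirror is Treschev's \cite{Treschev}. The upper bound combines the standard resolvent identity \eqref{eq:krein} with the estimates of \cite{AENSS,BSW}.

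The new ingredient is the pairing of the cavities. A product of two large operators need not have norm near the product of their norms, because both the resonant wavenumbers and the resonant boundary functions must agree. Reflection in a flat wall achieves both, and \eqref{eq:test} converts the agreement into a lower bound. For the first-kind equation of \cite[Theorem 2.3]{CS}, by comparison, the interior and exterior resolvents enter as a sum.

\subsection{Scope and limitations}
The lower bounds lose a factor $k^\eps$, because the ray map agrees with a rotation only to infinite order at one point. The domain $\Omega_*$ is specially designed, and we make no lower-bound claim for generic shapes. The three domains tested at $k=185$ in \cite{Yang} are star-shaped, so Theorem~\ref{thm:upper}(iii) applies to them. The reported medians of a few hundred are consistent with it.

Our results concern the continuous inverse norm, which a rigorous density certificate of residual--stability type must dominate. We prove nothing about a particular Nystr\"om matrix. We also leave the optimal exponent in three dimensions open.

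\section{Conclusion}
For fixed $\alpha\ge0$ on smooth bounded planar domains, the optimal growth exponent of the single-layer Robin stability factor on density-one sets of wavenumbers is $2$. On star-shaped domains it is $1$. The corresponding lower bounds hold on the two examples at every large wavenumber. The extra power comes from an exterior cavity that plays no part in the interior boundary-value problem, so an acceptance test for general geometry should estimate the field error without passing through the density error.

\appendix

\section{Construction of the mirror}\label{app:mirror}
\begin{proof}[Proof of Lemma~\ref{lem:mirror}]
Put $\kappa=\sin^2(\mu/2)$, $b=\sqrt{\cot(\mu/2)}$ and $D=\operatorname{diag}(b,1/b)$. Start with $m=1-\kappa s^2/2$ and $\Psi=D$. From \eqref{eq:phases},
\[
d\chi_\pm(0)=\begin{pmatrix}1&\pm1\\\mp\kappa&1-\kappa\end{pmatrix},\qquad
d(\chi_-^{-1}\chi_+)(0)=\begin{pmatrix}1-2\kappa&2-2\kappa\\-2\kappa&1-2\kappa\end{pmatrix}=DRD^{-1}.
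\]
These linear parts will not change. The upper-left entries for $\Psi$, $\chi_\pm\Psi$ and $\chi_-\Psi R$ all equal $b$. Those for $\Psi^{-1}$, $R$ and $\chi_\pm$ are $1/b$, $\cos\mu$ and $1$. All these maps are therefore admissible.

Write $z=(s,\xi)$ and $X_P=(\partial_\xi P,-\partial_sP)$. Suppose that for some $l\ge2$
\[
\Theta:=R^{-1}\Psi^{-1}\chi_-^{-1}\chi_+\Psi=\mathrm{id}+O(|z|^l).
\]
This holds initially with $l=2$. Since $\Theta$ preserves area, its term of degree $l$ is divergence-free. It therefore equals $X_F$ for a homogeneous polynomial $F$ of degree $l+1$.

We first make the mean of $F$ over the unit circle vanish. This is automatic when $l+1$ is odd. When $l+1$ is even, add $\lambda s^{l+1}$ to $m$. Up to $O(|z|^{l+1})$, this composes $\chi_\pm$ on the left with the shear $(s,\tau)\mapsto(s,\tau\pm(l+1)\lambda s^l)$. It thus replaces $F$ by $F-2\lambda(bs+\xi/b)^{l+1}$. The even power has positive mean, so a suitable $\lambda$ makes the total mean zero.

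Since $\mu/2\pi$ is irrational, expansion in angular Fourier modes now gives a real homogeneous polynomial $P$ of degree $l+1$ with $P\circ R-P=F$. Compose $\Psi$ on the right with the time-one flow of $X_P$. This replaces $F$ by $F+P-P\circ R=0$, so that $\Theta=\mathrm{id}+O(|z|^{l+1})$.

Each Taylor coefficient of $m$ and of $\phi_\Psi$ changes only finitely often. By Borel's lemma there are smooth functions with the limiting Taylor series, and $m$ can be taken even. For these functions $\Theta-\mathrm{id}$ vanishes to infinite order.
\end{proof}

\section{Oscillatory-integral notes}\label{app:calculus}
\begin{proof}[Proof of Lemma~\ref{lem:calculus}]
Uniform boundedness is H\"ormander's $L^2$ estimate for oscillatory integrals with $\partial_s\partial_\xi\phi\ne0$ \cite[Chapter IX, \S1]{SteinHA}. It holds for amplitudes that have fixed compact support and are bounded with all derivatives.

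\textbf{(i)} With negligible error, truncate $f(s_0)$ to $|s_0|\le C\rho$ and insert a smooth cutoff to $|\xi|\le2C\rho$. The phase is then $\phi(s,\xi)-s_0\xi$. We have $d\phi(0)=0$, and $\partial_s\partial_\xi\phi\ge c$ on a square containing the support of $Z$. Hence $|\partial_\xi\phi-s_0|\ge\rho$ for $|s|\ge C'\rho$, if $C'$ is large. Each integration by parts in $\xi$ gains $\hbar/\rho^2=\hbar^{1-2\delta}$, so the output is negligible there.

We may therefore also insert a smooth cutoff to $|s|\le2C'\rho$. The kernel is now supported in a box of size $O(\rho)$, on which $Z=1$. In the Fourier transform of the output at $|\tau|\ge C''\rho$, the phase has $s$-derivative of modulus at least $|\tau|/2$. Each integration by parts in $s$ gains $\hbar/(\rho|\tau|)$. This proves (i).

\textbf{(ii)} The two generating functions agree to infinite order at $0$, and so do the two amplitudes. On the box just described, the kernels therefore differ by $O(\hbar^{-3/2}\rho^N)$ for every $N$.

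\textbf{(iii)} By (i) we may shrink the cutoffs. As an operator acting on $\hat f$, the composition has kernel $(2\pi\hbar)^{-3/2}$ times an integral over $(s',\xi')$ with phase
\[
\phi_{\chi_1}(s,\xi')-s'\xi'+\phi_{\chi_2}(s',\xi).
\]
The critical-point equations say that $(s',\xi')$ is the intermediate point of the map $\chi_1\chi_2$. The critical value is $\phi_{\chi_1\chi_2}(s,\xi)$.

Along this orbit write $d\chi_i=\left(\begin{smallmatrix}a_i&b_i\\c_i&d_i\end{smallmatrix}\right)$. The upper-left entry of $d(\chi_1\chi_2)$ is $a_{12}=a_1a_2+b_1c_2$. Since $\partial_{\xi'}^2\phi_{\chi_1}=-b_1/a_1$ and $\partial_{s'}^2\phi_{\chi_2}=c_2/a_2$, the Hessian in $(s',\xi')$ has determinant $-a_{12}/(a_1a_2)<0$. The critical point is thus nondegenerate, unique near $0$, and of signature zero.

Stationary phase with parameters \cite[\S7.7]{Hormander} shows that the kernel is $(2\pi\hbar)^{-1/2}e^{\ii\phi_{\chi_1\chi_2}/\hbar}$ times the amplitude
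\[
a\,(a_1a_2)^{-1/2}\Big(\frac{a_{12}}{a_1a_2}\Big)^{-1/2}\widetilde Z+O(\hbar)
=a\,(\partial_s\partial_\xi\phi_{\chi_1\chi_2})^{1/2}\,\widetilde Z+O(\hbar).
\]
Here $a$ is evaluated at $(s,\partial_s\phi_{\chi_1\chi_2})$, and $\widetilde Z=1$ near $0$. The remainder has fixed compact support and is $O(\hbar)$ with all derivatives. The $L^2$ estimate and (i) complete the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AENSS} M. Aizenman, A. Elgart, S. Naboko, J. H. Schenker and G. Stolz, Moment analysis for localization in random Schr\"odinger operators, \emph{Invent. Math.} 163 (2006).
\bibitem{BB} V. M. Babi\v c and V. S. Buldyrev, \emph{Short-Wavelength Diffraction Theory}, Springer, 1991.
\bibitem{BSW} D. Baskin, E. A. Spence and J. Wunsch, Sharp high-frequency estimates for the Helmholtz equation and applications to boundary integral equations, \emph{SIAM J. Math. Anal.} 48 (2016); arXiv:1504.01037.
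\bibitem{BCGLL} T. Betcke, S. N. Chandler-Wilde, I. G. Graham, S. Langdon and M. Lindner, Condition number estimates for combined potential integral operators in acoustics and their boundary element discretisation, \emph{Numer. Methods Partial Differential Equations} 27 (2011); arXiv:1007.3074.
\bibitem{CGLS} S. N. Chandler-Wilde, I. G. Graham, S. Langdon and E. A. Spence, Numerical-asymptotic boundary integral methods in high-frequency acoustic scattering, \emph{Acta Numer.} 21 (2012).
\bibitem{CM} S. N. Chandler-Wilde and P. Monk, Wave-number-explicit bounds in time-harmonic scattering, \emph{SIAM J. Math. Anal.} 39 (2008).
\bibitem{CS} S. N. Chandler-Wilde and S. Sadeghi, Integral equation methods for scattering by general compact obstacles: wavenumber-explicit estimates, arXiv:2601.19456.
\bibitem{Hormander} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.
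\bibitem{IS} A. Iantchenko and J. Sj\"ostrand, Birkhoff normal forms for Fourier integral operators II, \emph{Amer. J. Math.} 124 (2002).
\bibitem{LSW} D. Lafontaine, E. A. Spence and J. Wunsch, For most frequencies, strong trapping has a weak effect in frequency-domain scattering, \emph{Comm. Pure Appl. Math.} 74 (2021); arXiv:1903.12172.
\bibitem{McLean} W. McLean, \emph{Strongly Elliptic Systems and Boundary Integral Equations}, Cambridge University Press, 2000.
\bibitem{SteinSI} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.
\bibitem{SteinHA} E. M. Stein, \emph{Harmonic Analysis}, Princeton University Press, 1993.
\bibitem{Treschev} D. Treschev, Billiard map and rigid rotation, \emph{Physica D} 255 (2013).
\bibitem{WZ} Q. Wang and K. Zhang, Gevrey regularity for the formally linearizable billiard of Treschev, arXiv:2211.03182.
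\bibitem{Yang} M. Yang, SL-GreenNet: Single-layer Robin Green surrogates with discrete a-posteriori acceptance estimates, arXiv:2611.39473.
\bibitem{ZB} L. Zhao and A. Barnett, Robust and efficient solution of the drum problem via Nystr\"om approximation of the Fredholm determinant, \emph{SIAM J. Numer. Anal.} 53 (2015).
\end{thebibliography}

\end{document}
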